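\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Engset computation: a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In a loss system with more sources than servers, the Engset formula
  defines the blocking probability implicitly. Azimzadeh and Carpenter
  proved that this probability exists and is unique, and that Newton's
  method converges to it from any starting point in $[0,1]$ if the
  per-source traffic is at most one. We derive both results from a change
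  of variable and one elementary polynomial identity. The proof works for
  every positive traffic, and so also settles their convexity conjecture.
  The same identity gives their Tur\'an-type inequality for hypergeometric
  polynomials.
\end{abstract}

\noindent{\small\emph{Keywords}: Engset formula, Newton's method,
log-concavity, Tur\'an-type inequality}

\noindent{\small\emph{MSC2020}: 90B22, 65H05, 33C05}

\section{Introduction}

The Engset model describes $N$ sources that share $m$ servers and have no
waiting room, so that a request is lost when it finds every server busy.
If each source offers traffic $\alpha$, the probability $P$ of such a loss
satisfies the \emph{Engset formula}
\begin{equation}\label{eq:engset}
  P=f(P),\qquad
  f(P)=\frac{\binom{N-1}{m}M(P)^{m}}{\sum_{X=0}^{m}\binom{N-1}{X}M(P)^{X}},
  \qquad M(P)=\frac{\alpha}{1-\alpha(1-P)},
\end{equation}
where $f$ is extended by continuity to $P=1-1/\alpha$.

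Azimzadeh and Carpenter \cite{AC} showed that exactly one probability
solves \eqref{eq:engset}, and that Newton's method converges to it globally
when $\alpha\leq1$. Their analysis rests on the monotonicity and convexity
of $f$, which they obtain through hypergeometric functions. They
conjectured that $f$ is convex on $[0,\infty)$ for every $\alpha>0$. We
know of no other proof of their convergence theorem and of no earlier proof
of the conjecture. A related result for infinitely many sources is due to
Harel \cite{Harel}: the Erlang loss formula is convex in the service rate.

Our proof has two ingredients. First, $1/f$ is a polynomial in
$y=P+1/\alpha$, and its coefficients are, up to a common factor, single
binomial coefficients. Second, an explicit identity shows that the
reciprocal of a polynomial with positive log-concave coefficients is convex
for $y>0$. Everything is proved from scratch in Appendix~\ref{sec:proofs}.
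Section~\ref{sec:comparison} explains where the savings come from and which
ideas are classical.

\section{Properties of the Engset formula}

We work throughout under the hypothesis of \cite{AC}:

\begin{asm*}
  The integers $m$ and $N$ satisfy $0<m<N$, and $\alpha>0$.
\end{asm*}

Two lemmas describe the shape of $f$:

\begin{lem}\label{lem:decreasing}
  On $(-1/\alpha,\infty)$, $f$ is smooth and positive, and $f'<0$.
  Moreover, $f(1-1/\alpha)=1$.
\end{lem}

\begin{lem}\label{lem:convex}
  On $(-1/\alpha,\infty)$, $f''>0$.
\end{lem}

Since this interval contains $[0,\infty)$, Lemma~\ref{lem:convex} proves
\cite[Conjecture~8]{AC}. Lemma~\ref{lem:decreasing} alone gives
\cite[Theorem~3]{AC}:

\begin{thm}\label{thm:existence}
  The Engset formula has exactly one solution $P^{\star}$ in $[0,\infty)$,
  and $0<P^{\star}<1$.
\end{thm}

\section{Computation}

\subsection{Fixed point iteration}

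The most direct way to solve \eqref{eq:engset} is to iterate $f$. We recover
the criteria of \cite[Theorem~4 and Corollary~5]{AC}, the first of them
without its hypothesis $\alpha\leq1$:

\begin{thm}\label{thm:fixed}
  Let $P_{0}\in[0,1]$ and $P_{n}=f(P_{n-1})$ for $n>0$. Then
  $P_{n}\to P^{\star}$ if either
  \textup{(i)} $|f'(0)|<1$, or
  \textup{(ii)} $\alpha\leq1$ and $N\geq2m$.
\end{thm}

\subsection{Newton's method}

Applied to $P\mapsto f(P)-P$, Newton's method reads
\begin{equation}\label{eq:newton}
  P_{n}=T(P_{n-1})\text{ for }n>0,\qquad
  T(P)=P-\frac{f(P)-P}{f'(P)-1}.
\end{equation}
The main result is the following. Its convergence assertion for
$\alpha\leq1$ and $P_{0}\in[0,1]$ is \cite[Theorem~6]{AC}.

\begin{thm}\label{thm:newton}
  For every $\alpha>0$ and $P_{0}\geq0$, the iterates \eqref{eq:newton} are
  well defined, satisfy $0<P_{1}\leq P_{2}\leq\cdots\leq P^{\star}$, and
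  converge to $P^{\star}$.
\end{thm}

\section{Comparison of proofs}\label{sec:comparison}

Both proofs study a polynomial $H$ for which $f(P)=H(1)/H(P+1/\alpha)$.
They differ in two places.

\emph{Monotonicity and existence.} In \cite{AC}, $H$ is identified as a
hypergeometric function. Its positivity comes from two applications of a
hypergeometric binomial theorem and the Chu--Vandermonde identity. The
bound $f(1)<1$ then takes a limit $\alpha\to\infty$ and one more summation.
Here, one geometric series gives the coefficients of $H(y)$, and both facts
can be read off. The resulting formula \eqref{eq:coefficients} is a form of
the classical relation between binomial and negative binomial tails.

\emph{Convexity.} In \cite{AC}, the quotient $H'/H^{2}$ is shown to decrease
by comparing the coefficients of its numerator and denominator. The square
brings in a Cauchy product, whose terms must be estimated, with separate
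cases for even and odd indices. We use instead the fact that $H'/H^{2}$
decreases exactly when
\[
  y+\frac{H}{H'}=\frac{(yH)'}{H'}
\]
increases. Now the numerator and denominator are both linear in
$H=\sum a_{j}y^{j}$, and the ratio of their coefficients is just
$a_{j-1}/a_{j}$. Nothing is left to estimate. Expanding in powers of $y$,
rather than of $y-1$ as in \cite{AC}, is what removes the restriction
$\alpha\leq1$.

The pairing of terms in Lemma~\ref{lem:identity} is the standard device
behind the monotonicity rule for quotients of power series, due to Biernacki
and Krzy\.z \cite{BK}. That rule is also used in \cite{AC}, following Karp
and Sitnik \cite{KS}. The inequality in Lemma~\ref{lem:identity} is itself
known. It is a case of the theorem that a positive shift of the variable
preserves log-concavity of coefficients; see Hoggar \cite{Hoggar} and Brenti
\cite{Brenti}. Klartag and Lehec \cite[Proposition~3.5 and Lemma~3.6]{KL}
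prove this theorem coefficient by coefficient, and relate such inequalities
to the convexity of reciprocals of Laplace transforms
\cite[Corollary~1.2]{KL}. We use none of these results, since the case we
need has a direct proof of a few lines. The last step, from convexity to the
convergence of Newton's method, is the textbook tangent line argument, as it
is in \cite{AC}.

\section{A Tur\'an-type inequality}

The identity that proves Lemma~\ref{lem:convex} also gives
\cite[Theorem~7]{AC}, in a coefficientwise form. Write ${}_{2}F_{1}$ for the
Gauss hypergeometric function.

\begin{thm}\label{thm:turan}
  For an integer $b\geq1$ and a real $c>0$, put
  $h_{n}(x)={}_{2}F_{1}(1+n,-b+n;c+n;-x)$ and
  \[
    D=b(c+1)\,h_{1}^{2}-(b-1)c\,h_{0}h_{2},
  \]
  omitting the second term if $b=1$. Then $D$ is a polynomial with
  nonnegative coefficients and constant term $b+c$. In particular, on
  $[0,\infty)$, $D$ is positive and $h_{1}/h_{0}^{2}$ is strictly
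  decreasing.
\end{thm}

\section{Future work}

The hypothesis $\alpha\leq1$ remains only in Theorem~\ref{thm:fixed}(ii),
where it keeps the iterates in a region on which $f$ contracts. Our argument
does not remove it: for $N=2$ and $m=1$ one has $|f'(0)|=\alpha^{2}$, so $f$
need not contract all of $[0,1]$. A natural next step is to study the second
iterate $f\circ f$ through the Schwarzian derivative of $f$, with the aim of
finding an exact criterion for the fixed point iteration.

\appendix

\section{Proofs of results}\label{sec:proofs}

Put $y=P+1/\alpha$, so that $1/M(P)=y-1$. Dividing the numerator and
denominator of $f$ by $M(P)^{m}$ gives, wherever $H(y)\neq0$,
\begin{equation}\label{eq:H}
  f(P)=\frac{H(1)}{H(y)},\qquad
  H(y)=\sum_{X=0}^{m}\binom{N-1}{X}(y-1)^{m-X}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:decreasing}]
  As power series in $t$,
  \[
    \frac{(1+t)^{N-1}}{1-(y-1)t}
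    =\frac{(1+t)^{N-2}}{1-yt/(1+t)}
    =\sum_{j\geq0}y^{j}t^{j}(1+t)^{N-2-j}.
  \]
  Comparing coefficients of $t^{m}$ yields
  \begin{equation}\label{eq:coefficients}
    H(y)=\sum_{j=0}^{m}a_{j}y^{j},\qquad a_{j}=\binom{N-2-j}{m-j}.
  \end{equation}
  If $N\geq m+2$, every $a_{j}$ is positive. If $N=m+1$, then $H(y)=y^{m}$
  by the binomial theorem. In both cases $H>0$ and $H'>0$ for $y>0$, and
  the lemma follows from \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
  By Lemma~\ref{lem:decreasing}, $f(P)-P$ is continuous and strictly
  decreasing on $[0,\infty)$. It is positive at $0$, and it is negative at
  $1$ because $f(1)<f(1-1/\alpha)=1$.
\end{proof}

Convexity comes from the following identity:

\begin{lem}\label{lem:identity}
  Let $G(y)=\sum_{j=0}^{n}g_{j}y^{j}$ with $n\geq1$, and set $g_{n+1}=0$.
  Then
  \begin{equation}\label{eq:identity}
    2(G')^{2}-GG''=\sum_{1\leq i<j\leq n+1}
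    ij(j-i)\,(g_{i}g_{j-1}-g_{i-1}g_{j})\,y^{i+j-3}.
  \end{equation}
  If $g_{0},\ldots,g_{n}>0$ and $g_{j-1}/g_{j}$ is nondecreasing for
  $1\leq j\leq n$, this polynomial has nonnegative coefficients and is
  positive for $y>0$.
\end{lem}

\begin{proof}
  Since $(yG)'=\sum_{j=1}^{n+1}jg_{j-1}y^{j-1}$ and
  $G'=\sum_{i=1}^{n+1}ig_{i}y^{i-1}$, we have
  \[
    2(G')^{2}-GG''=(yG)''G'-(yG)'G''
    =\sum_{i,j=1}^{n+1}ij(j-i)\,g_{i}g_{j-1}\,y^{i+j-3}.
  \]
  The terms with $i=j$ vanish, and pairing $(i,j)$ with $(j,i)$ gives
  \eqref{eq:identity}. Under the stated hypothesis,
  $g_{i}g_{j-1}-g_{i-1}g_{j}$ is nonnegative for $i<j\leq n$, and it equals
  $g_{i}g_{n}>0$ for $j=n+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
  If $N=m+1$, then $f=y^{-m}$ and the claim is clear. Otherwise, the
  coefficients in \eqref{eq:coefficients} are positive and
  \[
    \frac{a_{j-1}}{a_{j}}=\frac{N-1-j}{m+1-j}=1+\frac{N-m-2}{m+1-j}
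  \]
  is nondecreasing for $1\leq j\leq m$. By Lemma~\ref{lem:identity},
  $(1/H)''=(2(H')^{2}-HH'')/H^{3}>0$ for $y>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
  Let $P\geq0$ and $s=-f'(P)>0$. By Lemma~\ref{lem:convex}, $f$ lies above
  its tangent at $P$, so $P^{\star}=f(P^{\star})\geq f(P)-s(P^{\star}-P)$.
  Hence
  \[
    0<T(P)=\frac{f(P)+sP}{1+s}\leq P^{\star}.
  \]
  If $P\leq P^{\star}$, then $f(P)\geq P$, and so $T(P)\geq P$. Therefore
  $0<P_{1}\leq P_{2}\leq\cdots\leq P^{\star}$. By continuity, the limit of
  this sequence is fixed by $T$, hence by $f$, and so equals $P^{\star}$.
\end{proof}

This completes the proof of the main result. The other two theorems follow
from the same lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
  By the mean value theorem, it suffices to find an interval that contains
  $P^{\star}$ and all $P_{n}$ with $n\geq1$, and on which $\sup|f'|<1$.
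  Lemmas~\ref{lem:decreasing} and~\ref{lem:convex} show that $|f'|$ is
  strictly decreasing. In case (i), take $[0,\infty)$. In case (ii),
  $1-1/\alpha\leq0$ gives $f(0)\leq1$, so $f$ maps $[0,1]$ into $[f(1),1]$.
  Since $f(1)>0\geq1-1/\alpha$, on the latter interval we have, by
  \eqref{eq:H},
  \[
    |f'|\leq|f'(f(1))|<|f'(1-1/\alpha)|=\frac{H'(1)}{H(1)}
    =\frac{m}{N-m}\leq1.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
  By the definition of ${}_{2}F_{1}$,
  \[
    h_{0}(x)=\sum_{j=0}^{b}g_{j}x^{j},\qquad
    g_{j}=\frac{b(b-1)\cdots(b-j+1)}{c(c+1)\cdots(c+j-1)}>0.
  \]
  The ratio $g_{j-1}/g_{j}=(c+j-1)/(b-j+1)$ increases for $1\leq j\leq b$.
  Termwise differentiation gives $h_{0}'=\frac{b}{c}h_{1}$ and
  $h_{0}''=\frac{2b(b-1)}{c(c+1)}h_{2}$, whence
  \[
    2(h_{0}')^{2}-h_{0}h_{0}''=\frac{2b}{c^{2}(c+1)}\,D
    \qquad\text{and}\qquad
    \left(\frac{h_{1}}{h_{0}^{2}}\right)'=-\frac{2D}{c(c+1)\,h_{0}^{3}}.
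  \]
  By Lemma~\ref{lem:identity}, $D$ has nonnegative coefficients. Its
  constant term is $b(c+1)-(b-1)c=b+c>0$, and the remaining claims follow.
\end{proof}

\end{document}
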